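\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Xh}{\widehat X}
\newcommand{\Wad}{W_{ad}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\title{Strong Convergence of the Augmented MSA for a Class of Parabolic Control Problems with Singular Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract} We study the augmented Method of Successive Approximations (MSA) for semilinear parabolic equations with additive, bounded distributed and boundary controls. The control cost is convex and may vanish, and singular arcs are allowed. We assume either a linear equation with a convex cost, or a second-order condition in a norm of the state at one weak accumulation point. We also assume an observation condition, which covers tracking on the control region and, for Lipschitz diffusion coefficients, boundary control with distributed tracking and distributed control with a terminal cost. We prove that the whole sequence of controls then converges strongly in $L^2$ to a control satisfying Pontryagin's principle. The penalty factor need only exceed half the constant in the error estimate of You and Zhang, and this factor is sharp.

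\section{Introduction}
The subject of this paper is the iterative solution of the problem
\begin{equation}\label{P}\tag{P}
\begin{aligned}
\min_{u,v} J:=&\int_{\Omega_T}F(x,t,y,u)\,dx\,dt+\int_{\Sigma_T}G(s,t,y,v)\,ds\,dt\\
&+\int_\Omega L(x,y(x,T))\,dx,
\end{aligned}
\end{equation}
in which the state is determined by
\begin{equation}\label{state}
\frac{\partial y}{\partial t}+Ay+d(x,t,y)=u\ \text{ in }\Omega_T,\qquad
\frac{\partial y}{\partial n_A}=v\ \text{ on }\Sigma_T,\qquad y(\cdot,0)=y_0 .
\end{equation}
The controls obey two-sided pointwise bounds. Each of $F$ and $G$ is the sum of a function of the state and a convex function of the control. Subsection 2.1 gives the details.

The MSA \cite{CL} solves the state and adjoint equations and then minimizes the Hamiltonian pointwise. Its stabilization by a quadratic penalty goes back to Sakawa and Shindo \cite{SS}; see also \cite{Bon}. Variants have been developed for deep learning \cite{Li}, for stochastic control \cite{SeS} and, with an adaptive penalty, for parabolic equations \cite{BB}.

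For a class of parabolic problems with general dependence on $u$, You and Zhang \cite[Theorem 3.5]{YZ} assert that the augmented MSA converges strongly in $L^2$ once the penalty factor $\rho$ exceeds the constant $\tilde C$ of their error estimate. Their argument yields square summable increments, which does not imply the Cauchy property, and the assertion needs further hypotheses. For instance, take $d=y$, $F=\sqrt{1+u^2}-u$, $G=L=0$ and no control bounds. Their assumptions hold and the adjoint vanishes, but the iterates increase to $+\infty$.

For \eqref{P} the augmented MSA is a proximal gradient method. The general theory gives stationarity of weak accumulation points, weak convergence for convex problems, and strong convergence under growth conditions in the norm of the control \cite{CW,AB}. Convexity alone does not give strong convergence in a Hilbert space \cite{Hun}. Strong convergence is also known when the limit is bang-bang \cite{Vis,PV}. These tools do not apply on singular arcs, where the Hamiltonian is constant in the control. If $J=\frac12\|y\|^2_{L^2(\Omega_T)}$ and $d$, $v$, $y_0$ vanish, then $\varepsilon\sin(nt)$ is a minimizing sequence, so the cost gives no bound on the distance to the optimal control. Likewise, second-order conditions in a norm of the state \cite{Cas,DJV} give estimates for the states, and further structural or growth assumptions are used there to estimate the controls.

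We prove that the iterates nevertheless converge strongly (Theorem \ref{main}). Two hypotheses are needed. First, either the equation is linear and the cost is convex, or one weak accumulation point satisfies a second-order condition in a norm of the state (Assumption \ref{A2}). The latter case includes nonconvex semilinear problems. Second, wherever the control cost is not strictly convex, the state must be observed in one of three ways (Assumption \ref{A3}):
\begin{enumerate}
\item[(i)] at the points where the control acts;
\item[(ii)] throughout the interior, which also covers a boundary control;
\item[(iii)] possibly only at the final time, for a distributed control and a linear equation with constant zero-order coefficient.
\end{enumerate}
Cases (ii) and (iii) require Lipschitz diffusion coefficients, while (i) allows bounded measurable ones. No Tikhonov term, bang-bang property or regularity of the singular set is assumed. The targets, the bounds and the initial control need only be bounded and measurable. The algorithm is that of \cite{YZ}, and the range $\rho>\tilde C$ is enlarged to $\rho>\tilde C/2$. To our knowledge, strong convergence under these hypotheses is new even for linear-quadratic problems.

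The proof studies the accumulated adjoint errors. On the singular set they equal the negative of the control error, up to a convergent term. They are of size $o(k^{1/2})$ after $k$ steps, while the observed state error is $o(k^{-1/2})$. A nonlinear duality estimate (Lemma \ref{trunc}) multiplies these two rates and excludes oscillations. Case (iii) uses observability from measurable sets \cite{AEWZ,BM}.

Section 2 fixes the setting and recalls Pontryagin's principle and the observability inequality. Section 3 contains the error estimates (3.1), the algorithm (3.2), its weak convergence (3.3) and the main theorem (3.4). Section 4 treats tracking functionals and shows that the threshold $\tilde C/2$ cannot be lowered.

\noindent\textbf{Notation} We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(X)$, where $X$ is defined below. The variables $(x,t)$ and the measures are usually omitted. The letter $C$ denotes constants independent of the iteration index.

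\section{Preliminary results}
\subsection{Problem setting}
Let $\Omega\subset\mathbb R^N$, $N\ge2$, be bounded, open and connected, with $C^2$ boundary $\Gamma$. Put $\Omega_\tau=\Omega\times(0,\tau)$ and $\Sigma_\tau=\Gamma\times(0,\tau)$. The operator $Ay=-\sum\partial_{x_j}(a_{ij}\partial_{x_i}y)$ has symmetric, uniformly elliptic coefficients $a_{ij}\in L^\infty(\Omega)$, and $\partial/\partial n_A$ is its conormal derivative. We write $a(\xi,\xi')=\sum a_{ij}\xi_i\xi'_j$ and
\[
\cW=\{y\in L^2(0,T;H^1(\Omega)):\ y_t\in L^2(0,T;H^1(\Omega)')\}.
\]

To handle both controls together, set
\[
X=\Omega_T\cup\Sigma_T,\qquad \Xh=X\cup(\Omega\times\{T\}),
\]
with the measures $dx\,dt$, $ds\,dt$ and $dx$ on the three parts. A pair $(u,v)$ is then one function $w$ on $X$, and
\[
\Wad=\{w\in L^2(X):\ w_a\le w\le w_b\text{ a.e.}\}.
\]
Denoting the solution of \eqref{state} by $y_w$, we write the cost as
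\[
J(w)=S(w)+R(w),\qquad S(w)=\int_{\Xh}\ell(y_w),\qquad R(w)=\int_X g(w).
\]
Thus $F=\ell+g$ on $\Omega_T$, $G=\ell+g$ on $\Sigma_T$, and $L=\ell$ on $\Omega\times\{T\}$. We extend $d$ by zero from $\Omega_T$ to $\Xh$. In the notation of \cite{YZ}, $f=d-u$, and $v$ has the opposite sign. The following assumption is always in force.

\begin{assumption}\label{A1}
We have $y_0\in C(\overline\Omega)$ and $w_a,w_b\in L^\infty(X)$ with $w_a\le w_b$. Moreover:
\begin{enumerate}
\item The functions $d,\ell:\Xh\times\mathbb R\to\mathbb R$ are measurable in $(x,t)$ and $C^1$ in $y$. At $y=0$, the functions $d$, $d_y$, $\ell_y$ are bounded and $\ell$ is integrable. The derivatives $d_y$, $\ell_y$ are Lipschitz in $y$ on bounded intervals, uniformly in $(x,t)$, and $d_y$ is bounded below.
\item The function $g:X\times\mathbb R\to\mathbb R$ is measurable in $(x,t)$ and convex in the control, and $\sup_{w_a\le r\le w_b}|g(r)|$ is integrable.
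\end{enumerate}
\end{assumption}

Strict convexity of $g$ at a point $(x,t)$ refers to the interval $[w_a,w_b]$, and it holds trivially where $w_a=w_b$. Taking $w_a=w_b$ on a subset switches the control off there.

For $\phi\in L^2(X)$ and $\lambda\in L^2(\Xh)$, let $z=\cG\phi$ and $P=\cG^*\lambda$ solve
\begin{align*}
z_t+Az&=\phi\ \text{ in }\Omega_T,& \partial z/\partial n_A&=\phi\ \text{ on }\Sigma_T,& z(0)&=0,\\
-P_t+AP&=\lambda\ \text{ in }\Omega_T,& \partial P/\partial n_A&=\lambda\ \text{ on }\Sigma_T,& P(T)&=\lambda|_{\Omega\times\{T\}}.
\end{align*}
We use the following standard facts; see \cite{RZ} and \cite[Chapters 3 and 5]{Tro}.
\begin{enumerate}
\item[(F1)] The operators $\cG$ and $\cG^*$ are bounded into $\cW$, and $\int_{\Xh}\lambda\,\cG\phi=\int_X\phi\,\cG^*\lambda$.
\item[(F2)] Add a zero-order term with coefficient $c\in L^\infty(\Omega_T)$ to either equation. The $\cW$ norm of the solution is bounded by $C$ times the $L^2$ norm of the data, and its $L^\infty$ norm by $C$ times their $L^\infty$ norm. Here $C$ depends on $c$ only through $\|c\|_\infty$.
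\item[(F3)] For $w\in\Wad$, equation \eqref{state} has a unique solution in $\cW\cap C(\overline{\Omega_T})$. Weak convergence in $\Wad$ implies uniform convergence of the states. In particular, the admissible states form a compact subset of $C(\overline{\Omega_T})$.
\end{enumerate}

\subsection{Pontryagin's Principle}
The distributed and boundary Hamiltonians are the restrictions to $\Omega_T$ and $\Sigma_T$ of
\[
H(x,t,y,r,p)=\ell(y)-p\,d(y)+g(r)+pr .
\]
The adjoint state $p_w$ solves the linear problem
\begin{equation}\label{adj}
p_w=\cG^*\big(\ell_y(y_w)-d_y(y_w)p_w\big).
\end{equation}
By (F2) and (F3), it is bounded uniformly in $w\in\Wad$. We call $\bar w\in\Wad$, with state $\bar y$ and adjoint $\bar p$, an \emph{extremal} if
\begin{equation}\label{pmp}
H(x,t,\bar y,\bar w,\bar p)=\min_{w_a\le r\le w_b}H(x,t,\bar y,r,\bar p)\quad\text{a.e. in }X.
\end{equation}
Pontryagin's principle \cite{RZ} says that optimal controls are extremals.

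\subsection{Observability from measurable sets}
\begin{theorem}[Burq and Moyano]\label{obs}
Let the $a_{ij}$ be Lipschitz, and let $M\subset\Omega_\tau$ have positive measure. There is $C>0$ such that every solution of $\varphi_t+A\varphi=0$, $\partial\varphi/\partial n_A=0$ with $\varphi(0)\in L^2(\Omega)$ satisfies $\|\varphi(\tau)\|_{L^2(\Omega)}\le C\|\varphi\|_{L^1(M)}$.
\end{theorem}
\begin{proof}
This is the Neumann case of \cite[Theorem 2]{BM}, with metric $(a_{ij})^{-1}$ and density $1$.
\end{proof}

\section{Method of Successive Approximations}
\subsection{Error Estimates}
Let $w,\bar w\in\Wad$ have states $y,\bar y$ and adjoints $p,\bar p$. We use the notation
\begin{equation}\label{not}
\begin{gathered}
e=w-\bar w,\qquad z=y-\bar y,\qquad q=p-\bar p,\qquad h(r)=\ell(r)-\bar p\,d(r),\\
\phi=e-d(y)+d(\bar y),\qquad \mu=h_y(y)-h_y(\bar y),\qquad \lambda=\mu-d_y(y)q,\\
D(w)=R(w)-R(\bar w)+(\bar p,e),\qquad \Delta(w)=D(w)+(q,e).
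\end{gathered}
\end{equation}
Note that $D(w)=\int_X[H(\bar y,w,\bar p)-H(\bar y,\bar w,\bar p)]$. Hence $D\ge0$ if $\bar w$ is an extremal.

\begin{lemma}\label{exp}
We have $z=\cG\phi$ and $q=\cG^*\lambda$. Uniformly in $w,\bar w\in\Wad$,
\begin{equation}\label{lin}
\begin{gathered}
\|z\|_{L^2(\Xh)}\le C\|e\|,\qquad \|q\|_\infty\le C\|\mu\|_{L^\infty(\Xh)},\\
\|q\|_{\cW}+\|\lambda\|_{L^2(\Xh)}\le C\|\mu\|_{L^2(\Xh)} .
\end{gathered}
\end{equation}
Moreover,
\begin{align}
J(w)-J(\bar w)&=D(w)+\int_{\Xh}\big[h(y)-h(\bar y)-h_y(\bar y)z\big],\label{id1}\\
\Delta(w)&=D(w)+\int_{\Xh}\mu z+\int_{\Omega_T}q\big[d(y)-d(\bar y)-d_y(y)z\big].\label{id2}
\end{align}
In particular, there is $\tilde C\ge0$ such that
\begin{equation}\label{Ct}
J(w)-J(\bar w)\le D(w)+\tilde C\|w-\bar w\|^2\qquad\text{for all }w,\bar w\in\Wad .
\end{equation}
\end{lemma}
\begin{proof}
Subtracting the state equations and the adjoint equations gives $z=\cG\phi$ and $q=\cG^*\lambda$. These are linear equations with bounded zero-order coefficients and with data $e$ and $\mu$, so (F2) gives \eqref{lin}. Since $\bar p=\cG^*h_y(\bar y)$, fact (F1) gives
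\[
(\bar p,\phi)=\int_{\Xh}h_y(\bar y)z,\qquad (q,\phi)=\int_{\Xh}\lambda z .
\]
Inserting the definitions of $\phi$ and $\lambda$ yields \eqref{id1} and \eqref{id2}. The integrand in \eqref{id1} is at most $Cz^2$, which proves \eqref{Ct}.
\end{proof}

Inequality \eqref{Ct} is the error estimate of \cite[Lemma 3.3]{YZ}. From now on, $\tilde C\ge0$ is any constant for which it holds.

The next lemma is a nonlinear version of the duality in (F1). Testing with bounded functions of a solution is a device from the theory of equations with $L^1$ data \cite{BG,BlM}. Here we apply it to a forward and a backward solution at once, and the mixed gradient terms cancel.

\begin{lemma}\label{trunc}
Let $z=\cG\phi$ and $P=\cG^*\Lambda$, with arbitrary $\phi\in L^2(X)$ and $\Lambda\in L^2(\Xh)$. Let $\chi\ge0$ be Lipschitz on $\overline\Omega$, let $\delta>0$ and $0<\tau\le T$, and put $X_\tau=\Omega_\tau\cup\Sigma_\tau$. Then
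\[
\Big|\int_{X_\tau}\chi\,\phi\tanh P\Big|\le 2I_1+2\delta I_2,
\]
where
\begin{align*}
I_1&=\int_{X_\tau}\chi|\phi|\tanh^2(z/\delta)+\int_{\Omega_\tau}|a(\nabla z,\nabla\chi)|,\\
I_2&=\int_\Omega\chi|P(\tau)|+\int_{X_\tau}\chi|\Lambda|+\int_{\Omega_\tau}|a(\nabla P,\nabla\chi)| .
\end{align*}
\end{lemma}
\begin{proof}
Replacing $(z,\phi)$ by $(z/\delta,\phi/\delta)$, we may assume $\delta=1$. If $\Psi\in C^2(\mathbb R^2)$ has bounded first and second derivatives, then
\begin{equation}\label{chain}
\Big[\int_\Omega\chi\Psi(z,P)\Big]_0^\tau=\int_0^\tau\big(\langle z_t,\chi\Psi_z(z,P)\rangle+\langle P_t,\chi\Psi_P(z,P)\rangle\big)\,dt .
\end{equation}
This follows from the density of $C^1([0,T];H^1(\Omega))$ in $\cW$.

Put $\beta=\tanh$ and $\omega=\beta|\beta|$. Then $\beta'=1-\beta^2$ and $\omega'=|\beta''|$, and $B(r)=\int_0^r\omega$ satisfies $0\le B(r)\le|r|$. Test the equation of $z$ with $\chi\omega(z)$ and that of $P$ with $\chi\omega(P)$. By \eqref{chain}, the time derivatives contribute $\int_\Omega\chi B(z(\tau))\ge0$ and
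\[
\int_\Omega\chi\big[B(P(0))-B(P(\tau))\big]\ge-\int_\Omega\chi|P(\tau)|,
\]
respectively. Therefore
\begin{equation}\label{kato}
\int_{\Omega_\tau}\chi|\beta''(z)|\,a(\nabla z,\nabla z)\le I_1,\qquad
\int_{\Omega_\tau}\chi|\beta''(P)|\,a(\nabla P,\nabla P)\le I_2 .
\end{equation}

Next, test the equation of $z$ with $\chi\beta'(z)\beta(P)$ and that of $P$ with $\chi\beta(z)\beta'(P)$, and subtract. The terms $\chi\beta'(z)\beta'(P)a(\nabla z,\nabla P)$ cancel. Using \eqref{chain} with $\Psi=\beta(z)\beta(P)$, we get
\begin{align*}
\int_{X_\tau}\chi\phi\beta'(z)\beta(P)
={}&\int_\Omega\chi\beta(z(\tau))\beta(P(\tau))+\int_{X_\tau}\chi\Lambda\beta(z)\beta'(P)\\
&+\int_{\Omega_\tau}\beta(P)\big[\chi\beta''(z)a(\nabla z,\nabla z)+\beta'(z)a(\nabla z,\nabla\chi)\big]\\
&-\int_{\Omega_\tau}\beta(z)\big[\chi\beta''(P)a(\nabla P,\nabla P)+\beta'(P)a(\nabla P,\nabla\chi)\big].
\end{align*}
We have $|\beta(r)|\le\min\{1,|r|\}$ and $0<\beta'\le1$. By \eqref{kato}, the right-hand side is bounded in absolute value by $I_1+\int_{\Omega_\tau}|a(\nabla z,\nabla\chi)|+2I_2$. Replacing $\beta'(z)$ by $1$ on the left costs at most $\int_{X_\tau}\chi|\phi|\beta(z)^2$. The sum of these bounds is $2I_1+2I_2$.
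\end{proof}

\subsection{Augmented MSA}
We allow the penalty factor to vary. The method of \cite{YZ} is the case $\rho_k\equiv\rho$.

\begin{algorithm}[H]
\caption{Augmented MSA}\label{alg}
\begin{algorithmic}[1]
\State Take any $w_0=(u_0,v_0)\in\Wad$.
\For{$k=0,1,2,\dots$}
\State Compute the state $y_{w_k}$ from \eqref{state} and $p_k=p_{w_k}$ from \eqref{adj}.
\State With a factor $\rho_k>0$, set a.e. in $X$
\[
w_{k+1}=\arg\min_{w_a\le r\le w_b}\big\{H(x,t,y_{w_k},r,p_k)+\rho_k(r-w_k)^2\big\}.
\]
\EndFor
\end{algorithmic}
\end{algorithm}

The minimizer is unique and measurable. Its optimality condition says that the bounded functions $\xi_{k+1}=2\rho_k(w_k-w_{k+1})-p_k$ satisfy
\begin{equation}\label{sub}
g(r)\ge g(w_k)+\xi_k(r-w_k)\qquad\text{for }w_a\le r\le w_b,\ k\ge1 .
\end{equation}
Write $J_k=J(w_k)$. We require that, for some positive constants $\rho_-,\rho_+,\eta$ and all $k$,
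\begin{equation}\label{dec}
\rho_-\le\rho_k\le\rho_+,\qquad J_{k+1}\le J_k-\eta\|w_{k+1}-w_k\|^2 .
\end{equation}
The second inequality is the acceptance test of \cite{BB}. The following facts are standard for proximal gradient methods; compare \cite{AB}.

\begin{proposition}\label{acc}
Condition \eqref{dec} holds if $\rho_k\equiv\rho>\tilde C/2$. Under \eqref{dec}, $J_k$ decreases to a finite limit $J_\infty$, and $\|w_{k+1}-w_k\|\to0$. Every weak accumulation point $\bar w$ is then an extremal with $J(\bar w)=J_\infty$.
\end{proposition}
\begin{proof}
Use \eqref{sub} at index $k+1$ with $r=w_k$, and integrate:
\[
R(w_{k+1})-R(w_k)+(p_k,w_{k+1}-w_k)\le-2\rho_k\|w_{k+1}-w_k\|^2 .
\]
For constant $\rho$, estimate \eqref{Ct} now gives \eqref{dec} with $\eta=2\rho-\tilde C$. The second assertion holds because $J$ is bounded on $\Wad$.

Let $w_k\rightharpoonup\bar w$ along a subsequence. Along it, $w_{k+1}\rightharpoonup\bar w$, and (F3) and \eqref{lin} give $S(w_{k+1})\to S(\bar w)$ and $\xi_{k+1}\to-\bar p$ in $L^2(X)$. The functional $R$ is convex and continuous on $\Wad$, hence weakly lower semicontinuous. By \eqref{sub}, for every $w\in\Wad$,
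\[
R(w)+(\bar p,w-\bar w)\ge\limsup R(w_{k+1})\ge\liminf R(w_{k+1})\ge R(\bar w).
\]
Taking $w=\bar w$ shows that $J(\bar w)=J_\infty$. Taking $w=w_a+\sigma(w_b-w_a)$ on an arbitrary measurable set and $w=\bar w$ elsewhere, with rational $\sigma\in[0,1]$, gives \eqref{pmp}.
\end{proof}

\subsection{Weak convergence and the singular set}
\begin{assumption}\label{A2}
One of the following holds. Each case defines a weight $\kappa$ on $X$.
\begin{enumerate}
\item[(C)] The function $d$ is affine in $y$ and $\ell$ is convex in $y$. We let $\kappa\ge0$ be any measurable function, possibly zero, such that $\ell(y)-\kappa y^2/2$ is convex in $y$ a.e. in $X$.
\item[(N)] The derivatives $d_{yy}$, $\ell_{yy}$ exist and are uniformly continuous in $y$ on bounded intervals, uniformly in $(x,t)$. Outside a measurable set $\cO\subset\Xh$, both $d$ and $\ell$ are affine in $y$. For some weak accumulation point $\bar w$ of $(w_k)$ and some $\gamma,\varepsilon>0$, in the notation \eqref{not},
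\begin{equation}\label{ssc}
D(w)+\int_{\cO}h_{yy}(\bar y)z^2\ge\gamma\|z\|_{L^2(\cO)}^2
\end{equation}
for all $w\in\Wad$ with $\|z\|_{L^2(\cO)}\le\varepsilon$. We let $\kappa$ be the indicator function of $\cO\cap X$.
\end{enumerate}
\end{assumption}

For affine $g$ and $\cO=\Omega_T$, inequality \eqref{ssc} is the counterpart of condition $(A_2)$ in \cite{DJV}, which is implied there by the usual second-order conditions on extended critical cones. It requires no growth in any norm of the control.

From now on, a subscript $k$ marks the quantities \eqref{not} for $w=w_k$. For $k\ge1$ we also set
\[
b_k=g(\bar w)-g(w_k)+\xi_ke_k,
\]
which is nonnegative by \eqref{sub}. The next proof combines growth estimates like those of \cite{DJV} with the classical Fej\'er and Opial argument \cite{BC}.

\begin{proposition}\label{weak}
Under \eqref{dec} and Assumption \ref{A2}, the whole sequence converges weakly to an extremal $\bar w$. For this limit,
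\begin{gather}
J_k-J_\infty=o(1/k),\qquad \int_X\kappa z_k^2=o(1/k),\qquad D(w_k)\to0,\label{rate}\\
\sum_k\|\lambda_k\|^2_{L^2(\Xh)}<\infty,\qquad \sum_k\int_Xb_k<\infty .\label{sum}
\end{gather}
\end{proposition}
\begin{proof}
\emph{Step 1.} We show that for every weak accumulation point $\bar w$ and all large $k$,
\begin{equation}\label{growth}
\int_X\kappa z_k^2+\|\mu_k\|_{L^2(\Xh)}^2\le C(J_k-J_\infty),\qquad J_k-J_\infty\le C\Delta(w_k).
\end{equation}

In case (C), let $K>0$ be a Lipschitz constant of $\ell_y$ on an interval containing the values of all states. The integrand in \eqref{id1} is $m=\ell(y)-\ell(\bar y)-\ell_y(\bar y)z$. Since $\ell_y$ is nondecreasing and $K$-Lipschitz, we have $\mu^2/(2K)\le m\le\mu z$. On $X$ we also have $m\ge\kappa z^2/2$. The last integral in \eqref{id2} vanishes and $D\ge0$, so \eqref{growth} follows.

In case (N), start with the point $\bar w$ in \eqref{ssc}. Write $|z|_{\cO}=\|z\|_{L^2(\cO)}$ and $Q(z)=\int_{\cO}h_{yy}(\bar y)z^2$. By the compactness in (F3), $|z|_{\cO}\to0$ implies $\|z\|_{L^\infty(\cO)}\to0$. Since $|\mu|\le C|z|$ on $\cO$ and $\mu=0$ elsewhere, it also implies $\|q\|_\infty\to0$. The integrands in \eqref{id1} and \eqref{id2} vanish outside $\cO$. Hence, as $|z|_{\cO}\to0$,
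\begin{align*}
J(w)-J_\infty&=D(w)+\tfrac12Q(z)+o(|z|_{\cO}^2),\\
\Delta(w)&=D(w)+Q(z)+o(|z|_{\cO}^2).
\end{align*}
Use \eqref{ssc} and $D\ge0$, and decrease $\varepsilon$ if necessary. For $|z|_{\cO}\le\varepsilon$ we obtain
\begin{gather*}
J(w)-J_\infty\ge\tfrac\gamma4|z|_{\cO}^2,\qquad \Delta(w)\ge\tfrac\gamma2|z|_{\cO}^2,\\
J(w)-J_\infty\le\Delta(w)+C|z|^2_{\cO}\le C\Delta(w).
\end{gather*}
By (F3), \eqref{lin} and Proposition \ref{acc}, there is $k_0$ with $|z_{k_0}|_{\cO}\le\varepsilon$ such that
\[
|z_{k+1}-z_k|_{\cO}\le\varepsilon/2,\qquad J_k-J_\infty\le\gamma\varepsilon^2/16\qquad(k\ge k_0).
\]
For $k\ge k_0$, the bound $|z_k|_{\cO}\le\varepsilon$ improves to $|z_k|_{\cO}\le\varepsilon/2$, and then $|z_{k+1}|_{\cO}\le\varepsilon$. By induction \eqref{growth} holds for all $k\ge k_0$, and $|z_k|_{\cO}\to0$.

Any other weak accumulation point $\hat w$ therefore has state $\bar y$ a.e. on $\cO$. By \eqref{lin} its adjoint is $\bar p$, and by \eqref{id1} we have $D(\hat w)=J(\hat w)-J(\bar w)=0$. Thus $D$, $Q$ and $|z|_{\cO}$ do not change when $\bar w$ is replaced by $\hat w$. So \eqref{ssc}, and with it \eqref{growth}, holds at $\hat w$ too.

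\emph{Step 2.} Fix a weak accumulation point $\bar w$. The definitions of $\xi_{k+1}$ and $b_{k+1}$, together with \eqref{Ct}, give
\begin{align*}
\rho_k\big(\|e_k\|^2-\|e_{k+1}\|^2\big)&=\rho_k\|w_{k+1}-w_k\|^2+(p_k+\xi_{k+1},e_{k+1}),\\
(\xi_{k+1},e_{k+1})&=\int_Xb_{k+1}+R(w_{k+1})-R(\bar w),\\
(p_k,e_{k+1})&\ge(p_k,e_k)+S(w_{k+1})-S(w_k)-\tilde C\|w_{k+1}-w_k\|^2 .
\end{align*}
Also $\Delta(w_k)=(p_k,e_k)+R(w_k)-R(\bar w)$, which is nonnegative for large $k$ by \eqref{growth}. For such $k$, these relations and \eqref{dec} yield
\[
\|e_{k+1}\|^2+\frac1{\rho_+}\Big(\Delta(w_k)+\int_Xb_{k+1}\Big)\le\|e_k\|^2+\frac{1+\tilde C/\eta}{\rho_-}(J_k-J_{k+1}).
\]
The last term is summable. Hence $\|w_k-\bar w\|$ converges, and both $\sum\Delta(w_k)$ and $\sum\int_Xb_k$ are finite.

If $\bar w$ and $\hat w$ are two weak accumulation points, it follows that $(w_k,\bar w-\hat w)$ converges. This forces $\bar w=\hat w$, so the whole sequence converges weakly. By \eqref{growth}, the nonincreasing sequence $J_k-J_\infty$ is summable, and is therefore $o(1/k)$. The remaining claims follow from \eqref{growth}, \eqref{lin} and \eqref{id1}.
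\end{proof}

For this limit $\bar w$, define pointwise
\[
\psi(r)=g(\bar w+r)-g(\bar w)+\bar p\,r\quad\text{if }w_a\le\bar w+r\le w_b,
\]
and $\psi(r)=+\infty$ otherwise. This function is convex and nonnegative, with $\psi(0)=0$. The \emph{singular set} is
\[
E=\bigcup_{n\ge1}E_n,\qquad E_n=\{(x,t)\in X:\ \psi(1/n)=\psi(-1/n)=0\}.
\]
Up to a null set, it contains no point at which $g$ is strictly convex. The accumulated adjoint errors are
\[
P_k=\sum_{j<k}\frac{q_j}{2\rho_j}=\cG^*\Lambda_k,\qquad \Lambda_k=\sum_{j<k}\frac{\lambda_j}{2\rho_j}.
\]
Applying the Cauchy--Schwarz inequality to the terms with $j\ge j_0$, and then letting $j_0\to\infty$, we obtain from \eqref{sum}
\begin{equation}\label{Lam}
\|\Lambda_k\|_{L^2(\Xh)}=o(\sqrt k).
\end{equation}

Part (a) below is Visintin's extreme point argument \cite{Vis}. Part (b) is a pointwise analogue of the finite length of sequences that are Fej\'er monotone with respect to a ball \cite{BC}.

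\begin{lemma}\label{split}
Under \eqref{dec} and Assumption \ref{A2}, the following hold.
\begin{enumerate}
\item[(a)] $e_k\to0$ in $L^1(X\setminus E)$.
\item[(b)] The sequence $e_k+P_k$ converges a.e. on $E$, and in each $L^1(E_n)$, to a finite measurable function $\theta$.
\item[(c)] If $X'\subset X$ is measurable and $\int_{X'}e_k\tanh P_k\to0$, then $e_k\to0$ in measure on $X'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By convexity, $X\setminus E=Z_+\cup Z_-$, where
\[
Z_\pm=\{\psi(\pm1/n)>0\text{ for all }n\}.
\]
We have $\int_X\psi(e_k)=D(w_k)\to0$, and $e_k\ge1/n$ implies $\psi(e_k)\ge\psi(1/n)$. So the positive part $e_k^+$ tends to zero in measure on $Z_+$. Since $e_k$ is uniformly bounded and tends weakly to zero,
\[
\int_{Z_+}|e_k|=\int_{Z_+}(2e_k^+-e_k)\to0 .
\]
The set $Z_-$ is treated symmetrically.

(b) On $E_n$ we have $g(\bar w\pm1/n)=g(\bar w)\mp\bar p/n$. Taking $r=\bar w\pm1/n$ in \eqref{sub} gives $|\xi_k+\bar p|\le nb_k$ there. Furthermore,
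\[
(e_{k+1}+P_{k+1})-(e_k+P_k)=-\frac{\xi_{k+1}+\bar p}{2\rho_k}.
\]
By \eqref{sum}, these increments are absolutely summable in $L^1(E_n)$.

(c) By (a), (b) and dominated convergence, $\int_{X'\cap E}e_k\tanh(\theta-e_k)\to0$. By weak convergence, $\int_{X'\cap E}e_k\tanh\theta\to0$. With $M=\|w_b-w_a\|_\infty$, the mean value theorem gives
\[
\int_{X'\cap E}\frac{e_k^2}{\cosh^2(|\theta|+M)}\le\int_{X'\cap E}e_k\big[\tanh\theta-\tanh(\theta-e_k)\big]\longrightarrow0 .
\]
The weight on the left is positive a.e. and independent of $k$. Together with (a), this proves the claim.
\end{proof}

\subsection{Convergence of algorithm}
Let $X_0$ be the set of points of $X$ at which $\kappa=0$ and $g$ is not strictly convex. The observation condition concerns only this set.

\begin{assumption}\label{A3}
One of the following holds.
\begin{enumerate}
\item[(i)] The set $X_0$ has measure zero.
\item[(ii)] The $a_{ij}$ are Lipschitz, $\kappa$ is bounded below by a positive constant on $\Omega_T$, and $\ell$ is affine in $y$ on $\Sigma_T$.
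\item[(iii)] The $a_{ij}$ are Lipschitz, and $X_0\subset\Omega\times(t_1,t_2)$ up to a null set of $X$, for some $0\le t_1<t_2\le T$. The function $\ell$ is affine in $y$ on $\overline\Omega\times(t_1,t_2)$, and $d_y$ equals a constant $c$ on $\Omega\times(t_1,t_2)\times\mathbb R$.
\end{enumerate}
\end{assumption}

In case (N) with $\cO\supset X$, condition (i) holds automatically.

\begin{theorem}\label{main}
Let Assumption \ref{A1} hold. Let $w_k=(u_k,v_k)$ be generated by Algorithm \ref{alg} with a constant factor $\rho>\tilde C/2$, or with any factors satisfying \eqref{dec}. If Assumptions \ref{A2} and \ref{A3} hold, then there is an extremal $\bar w=(\bar u,\bar v)$ such that
\[
u_k\to\bar u\ \text{ in }L^r(\Omega_T),\qquad v_k\to\bar v\ \text{ in }L^r(\Sigma_T)\qquad\text{for all }1\le r<\infty .
\]
The states and adjoints converge in $L^\infty$, and $J(w_k)-J(\bar w)=o(1/k)$. In case (C), this holds for every initial control in $\Wad$, and $\bar w$ is a global minimizer.
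\end{theorem}
\begin{proof}
Let $\bar w$ be the weak limit from Proposition \ref{weak}. The assertions on states, adjoints and costs follow from (F3), \eqref{lin} and \eqref{rate}. Optimality in case (C) follows from \eqref{id1}. Since the controls are uniformly bounded, it remains to prove that $e_k\to0$ in measure on $X$.

We first prove this on $X_0$. In case (i) there is nothing to show, and Steps 1 and 2 treat the other cases. Recall that $z_k=\cG\phi_k$, where $\phi_k$ is uniformly bounded, $\phi_k=e_k$ on $\Sigma_T$, and $\|\phi_k-e_k\|_\infty\to0$.

\emph{Step 1: case (ii).} Here $X_0\subset\Sigma_T$. Let $\varrho(x)=\operatorname{dist}(x,\Gamma)$, which is $C^2$ in $\overline\Omega$ near $\Gamma$. Fix $\tau<T$. For large $k$ we apply Lemma \ref{trunc} to $z_k$ and $P_k$, with
\[
\delta=k^{-1/3},\qquad \chi=(1-\varrho/\delta)^+ .
\]
The layer $\{\varrho<\delta\}$ has volume at most $C\delta$.

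Put $\epsilon_k=\|z_k\|_{L^2(\Omega_T)}$ and $Y_k=\|z_k\|_{L^2(0,T;H^1(\Omega))}$. By \eqref{rate}, $\epsilon_k=o(\delta^{3/2})$. The multiplicative trace inequality gives $\|z_k\|_{L^2(\Sigma_T)}^2\le C\epsilon_kY_k$. Testing the equation of $z_k$ with $z_k$, and using the boundedness of $\phi_k$ and $\epsilon_k\le Y_k$, we find
\[
Y_k^2\le C\big(\epsilon_k+\|z_k\|_{L^2(\Sigma_T)}\big)\le C(\epsilon_kY_k)^{1/2}.
\]
Thus $Y_k\le C\epsilon_k^{1/3}=o(\delta^{1/2})$ and $\|z_k\|^2_{L^2(\Sigma_T)}=o(\delta^2)$. It follows that
\[
I_1\le C\delta+C\delta^{-2}\|z_k\|_{L^2(\Sigma_T)}^2+C\delta^{-1/2}Y_k\longrightarrow0 .
\]

Since $\ell$ is affine on $\Sigma_T$, we have $\Lambda_k=0$ there. The function $(T-t)P_k$ thus solves the backward equation with source $(T-t)\Lambda_k+P_k$ and zero boundary and terminal data. Maximal $L^2$ regularity and elliptic $H^2$ regularity for Lipschitz coefficients \cite[Chapter 2]{Gri} give
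\[
\|P_k\|_{L^2(0,\tau;H^2(\Omega))}\le C_\tau\|\Lambda_k\|_{L^2(\Xh)} .
\]
For a.e. $t<\tau$, the function $a(\nabla P_k,\nabla\varrho)$ is $H^1$ near $\Gamma$, and its trace $-\partial P_k/\partial n_A$ vanishes. The Cauchy--Schwarz inequality and Poincar\'e's inequality along the normals yield
\[
\int_{\{\varrho<\delta\}}|a(\nabla P_k,\nabla\varrho)|\,dx\le C\delta^{3/2}\|P_k(t)\|_{H^2(\Omega)} .
\]
As $\nabla\chi=-\nabla\varrho/\delta$ in the layer, the last term of $I_2$ is at most $C_\tau\delta^{1/2}\|\Lambda_k\|_{L^2(\Xh)}$. The first two terms obey the same bound, by the Cauchy--Schwarz inequality and (F1). By \eqref{Lam},
\[
\delta I_2\le C_\tau k^{-1/2}\|\Lambda_k\|_{L^2(\Xh)}\longrightarrow0 .
\]
The interior part of $\int_{X_\tau}\chi\phi_k\tanh P_k$ is $O(\delta)$, so Lemma \ref{trunc} gives $\int_{\Sigma_\tau}e_k\tanh P_k\to0$. By Lemma \ref{split}(c), $e_k\to0$ in measure on $\Sigma_\tau$. Since $\tau<T$ was arbitrary, the same holds on $\Sigma_T$.

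\emph{Step 2: case (iii).} For $t_1<t<t_2$, all $\mu_j$ vanish, so that
\begin{equation}\label{hom}
-\partial_tP_k+AP_k+cP_k=0,\qquad \partial P_k/\partial n_A=0 .
\end{equation}
Let $t^*$ be the smallest $t\in[t_1,t_2]$ for which $E\cap(\Omega\times(t,t_2))$ is null. Lemma \ref{split}(a) gives convergence on $\Omega\times(t^*,t_2)$.

Now let $t_1<\tau<t^*$. For some $n$, the set $M=E_n\cap(\Omega\times(\tau,t_2))$ has positive measure. By Lemma \ref{split}(b), $(P_k)$ is bounded in $L^1(M)$. Theorem \ref{obs}, applied to $\varphi(\sigma)=e^{c\sigma}P_k(t_2-\sigma)$ for $0<\sigma<t_2-\tau$, shows that $(P_k(\tau))$ is bounded in $L^2(\Omega)$.

The energy estimate for \eqref{hom} and the Aubin--Lions lemma now make $(P_k)$ relatively compact in $L^2(\Omega\times(t_1,\tau))$. The same is true of $(\tanh P_k)$. Since $e_k\rightharpoonup0$,
\[
\int_{\Omega\times(t_1,\tau)}e_k\tanh P_k\longrightarrow0 .
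\]
Apply Lemma \ref{split}(c) and let $\tau\uparrow t^*$. We obtain $e_k\to0$ in measure on $\Omega\times(t_1,t_2)$, and hence on $X_0$.

\emph{Step 3: conclusion.} In all three cases, $e_k\to0$ in measure on $X_0$. Lemma \ref{split}(a) gives the same wherever $g$ is strictly convex. Hence $\phi_k\to0$ in measure on $\{\kappa=0\}$. On $\{\kappa>0\}$, estimate \eqref{rate} shows that $\sqrt k\,z_k\to0$ in measure.

Apply Lemma \ref{trunc} with $\chi=1$, $\tau=T$ and $\delta=k^{-1/2}$:
\[
\Big|\int_X\phi_k\tanh P_k\Big|\le2\int_X|\phi_k|\tanh^2(\sqrt k\,z_k)+\frac2{\sqrt k}\|\Lambda_k\|_{L^1(\Xh)} .
\]
The integrand on the right is uniformly bounded and tends to zero in measure. The last term tends to zero by \eqref{Lam}. Therefore $\int_Xe_k\tanh P_k\to0$, and Lemma \ref{split}(c) with $X'=X$ finishes the proof.
\end{proof}

\section{Examples}
Consider the tracking functional
\begin{align*}
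J={}&\frac{\alpha_1}2\|y-y_d\|^2_{L^2(\Omega_T)}+\frac{\alpha_2}2\|y-y_\Sigma\|^2_{L^2(\Sigma_T)}\\
&+\frac{\alpha_3}2\|y(T)-y_T\|_{L^2(\Omega)}^2+\int_Xg(w),
\end{align*}
with bounded measurable targets and $\alpha_1,\alpha_2,\alpha_3\ge0$. Admissible control costs include $g=0$, the sparsity cost $g(r)=|r|$, and convex piecewise linear costs.

\begin{corollary}\label{cor}
Let Assumption \ref{A1} hold, let the $a_{ij}$ be Lipschitz, and let $\rho_k\equiv\rho>\tilde C/2$. The conclusions of Theorem \ref{main} hold in each of the following cases.
\begin{enumerate}
\item[(a)] $d$ is affine in $y$ and $\alpha_1>0$.
\item[(b)] $d$ is affine in $y$, $\alpha_2>0$, and $u$ is fixed or has a strictly convex cost.
\item[(c)] $d=cy$ with $c\in\mathbb R$, $\alpha_1=\alpha_2=0$, and $v$ is fixed or has a strictly convex cost.
\item[(d)] $d$ has the regularity required in (N), $\alpha_1>0$, and $\operatorname{ess\,sup}_{\Omega_T}\bar p\,d_{yy}(\bar y)<\alpha_1$ at some weak accumulation point.
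\end{enumerate}
\end{corollary}
\begin{proof}
In (a)--(c), condition (C) holds with $\kappa=\alpha_1$ on $\Omega_T$ and $\kappa=\alpha_2$ on $\Sigma_T$. In (d), let $\cO$ be the union of those parts of $\Xh$ that carry a positive weight $\alpha_i$. Then $h_{yy}(\bar y)$ has a positive lower bound on $\cO$ and $D\ge0$, so (N) holds. Assumption \ref{A3} holds in the form (i) for (b) and in the form (iii) for (c). For (a) and (d), it holds in the form (i) if $\alpha_2>0$ and in the form (ii) if $\alpha_2=0$.
\end{proof}

Case (d) applies, for example, to $d=y^3-y$ when the residual is small. Indeed, let $\alpha_2=\alpha_3=0$ and $g\ge0$, and fix $r>N/2+1$. The $L^r$--$L^\infty$ estimate for the adjoint equation \cite{RZ} gives
\[
\|\bar p\|_\infty\le C\|\bar y-y_d\|_{L^r(\Omega_T)}\le CJ(w_k)^{1/r}\qquad\text{for every }k.
\]
So the controls converge strongly as soon as one iterate has cost below a positive level, which depends on $y_d$ only through $\|y_d\|_\infty$.

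The threshold $\tilde C/2$ is sharp. Take $T=1$, $a_{ij}=\delta_{ij}$, $d=0$, $y_0=0$, $v=0$, $|u|\le1$ and $J=\frac12\|y(1)\|^2_{L^2(\Omega)}$. This is an instance of case (c). Since $\|z(1)\|_{L^2(\Omega)}\le\|e\|$, estimate \eqref{Ct} holds with $\tilde C=1/2$. A constant control $u_k$ has adjoint $p_k=u_k$, so $u_{k+1}$ is the projection of $(1-\frac1{2\rho})u_k$ onto $[-1,1]$. For $u_0=1$ and any $0<\rho\le\tilde C/2$, we get $u_k=(-1)^k$.

We do not know whether Assumption \ref{A3} can be dropped. In particular, when $g=0$ the theorem does not cover a distributed control observed only on the lateral boundary, or a boundary control observed only at the final time.

\end{document}
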